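# The Price of Label-Blind Queries in Selective Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The BBQ selective samplers of Cesa-Bianchi, Gentile and Orabona (2009) are *label-blind*: they choose their queries without looking at the labels received so far. We determine how much this restriction can cost in their setting, namely a fixed sequence of unit instances, a target in the unit ball, and linear label noise. We construct sparse sequences of length $T$ on which a margin-based sampler has regret $\mathcal O(\ln^2T)$ with $\mathcal O(\ln^2T)$ queries, for every target of margin $1/4$. For some such target, any label-blind sampler asks $\Omega(\sqrt T)$ queries or has regret $\Omega(\sqrt T)$. Conversely, every sampler asking $n$ queries can be imitated, to any constant error in total variation, by a label-blind sampler asking $\exp(\mathcal O(\sqrt n))$ queries, whatever the dimension and the horizon. The worst-case price is thus $\exp(\Theta(\sqrt n))$, whereas the generic bound is $2^n$. If the target may have norm up to a fixed $U>1$, with label means still in $[-1,1]$, the price becomes $\exp(\Theta(n^{2/3}))$.

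## 1. Introduction

A selective sampler classifies a stream of instances and decides, after each prediction, whether to ask for the label. The labels it collects can serve two purposes: improving later predictions, and choosing later queries. The BBQ algorithms of Cesa-Bianchi et al. (2009) use them for the first purpose only. We call such samplers label-blind. This property is central to the analysis of BBQ, because it allows regularized least squares (RLS) to be treated as a fixed-design estimator.

In the experiments of that paper, a BBQ variant did better than a margin-based sampler on the dense Adult data and worse on the sparse RCV1 data. Its authors conjectured that label-blindness could account for the difference. We study the theoretical question behind this conjecture. If some sampler attains a given regret with $n$ queries, how many queries may the best label-blind sampler need?

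To summarize the answer, suppose the target has norm at most one and margin at least $1/4$ on every instance. We exhibit a sequence on which $\mathcal O(\ln^2T)$ queries give regret $\mathcal O(\ln^2T)$, while a label-blind sampler needs order of $\sqrt T$ queries to have regret $o(\sqrt T)$. Most instances resemble documents, with $\mathcal O(\ln T)$ frequent features and one rare feature. The labels first reveal the weights of the frequent features, and these weights indicate which rare features are worth a query. The lower bound holds even if the sampler knows the sequence and uses an arbitrary predictor, so no refinement of the BBQ condition that remains label-blind can avoid it.

This example turns $n$ queries into $\exp(\Omega(\sqrt n))$. Since $n$ binary labels can address $2^n$ locations, a worse example might be expected. We prove that there is none, by showing that *any* sampler can be made label-blind with $\exp(\mathcal O(\sqrt n))$ queries. The conversion rehearses the sampler many times on invented labels and queries whatever the rehearsals query. It then runs the sampler once more, filling in missing labels by RLS. In particular, what can be achieved with $o(\ln^2T)$ queries can be achieved blindly with $T^{o(1)}$ queries, at a small loss in confidence.

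The exponent $1/2$ depends on the unit normalization of the target. For every fixed norm bound $U>1$ we prove matching bounds with exponent $2/3$.

### 1.1. Related work and comparison

Margin-based samplers were analyzed by Cesa-Bianchi et al. (2006), Orabona and Cesa-Bianchi (2011) and Dekel et al. (2012). Sekhari et al. (2023) treat general function classes and prove lower bounds for unrestricted samplers. The query guarantees of the last three papers grow with the dimension or a related complexity measure, and do not yield our separation.

It is folklore that $n$ adaptive binary queries can be replaced by fewer than $2^n$ nonadaptive ones. For threshold functions an exponential loss is unavoidable, even under noise (Burnashev & Zigangirov, 1974). In linear models, adaptivity gains at most a logarithmic factor for minimax sparse estimation (Arias-Castro et al., 2013), and a polynomial factor for noiseless approximation on convex sets (Krieg et al., 2025). Gaps between static and adaptive designs also arise in best-arm identification (Soare et al., 2014; Fiez et al., 2019). Borodow (2026) compares the leading constants of data selection for least squares with and without labels. These results concern particular objectives. To our knowledge, no dimension-free bound better than exponential in $n$ was known for arbitrary samplers in the present model.

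Our examples embed the classical address function of query complexity in the linear noise model. Our conversion uses one distribution that dominates a whole family, as in universal coding (Shtarkov, 1987). Covering an adaptive process by independent draws from a dominating distribution is reminiscent of the coupling of Haghtalab et al. (2021). Our draws need not contain the queries of the real run, which is why regression is required. The dominating distribution comes from prediction under logarithmic loss. Regret $\sqrt n$ up to logarithmic factors is known there for the unit ball (Rakhlin & Sridharan, 2015; Jia et al., 2025), and the rate $n^{2/3}$ appears for a related class in (Wu et al., 2022). Since this regret ends up in our exponent, we prove bounds without logarithmic factors.

## 2. Preliminaries

The instances $\boldsymbol x_1,\dots,\boldsymbol x_T$ are unit vectors in $\mathbb R^d$ or in a Hilbert space, and are fixed in advance. The labels $Y_t\in\{-1,+1\}$ are independent, with $\mathbb E\,Y_t=\Delta_t=\boldsymbol u^\top\boldsymbol x_t$. Given $U\ge1$, a target $\boldsymbol u$ is *admissible* if $\|\boldsymbol u\|\le U$ and $|\Delta_t|\le1$ for all $t$. We take $U=1$ unless stated otherwise.

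At step $t$ a possibly randomized sampler sees $\boldsymbol x_t$, predicts $\widehat y_t\in\{-1,+1\}$, and may then query $Y_t$. Writing $\{\phi\}$ for the indicator of $\phi$, let
$$\widehat R_T=\sum_{t=1}^T|\Delta_t|\,\{\widehat y_t\Delta_t<0\},\qquad T_\varepsilon=\sum_{t=1}^T\{|\Delta_t|<\varepsilon\}.$$
The regret with respect to the Bayes classifier is $R_T=\mathbb E\,\widehat R_T$.

A sampler is *label-blind* if its decision to query at step $t$ depends only on $\boldsymbol x_1,\dots,\boldsymbol x_t$ and its internal randomness. Its predictions may use the queried labels in any way.

For a fixed set $S$ of queried steps and $\lambda\ge1$, define
$$A_t=\lambda I+\sum_{s\in S,\,s<t}\boldsymbol x_s\boldsymbol x_s^\top,\qquad \widehat\Delta_t=\boldsymbol x_t^\top A_t^{-1}\sum_{s\in S,\,s<t}Y_s\boldsymbol x_s, \tag{1}$$
$$r_t=\boldsymbol x_t^\top A_t^{-1}\boldsymbol x_t,\qquad B_t=\lambda\,\boldsymbol u^\top A_t^{-1}\boldsymbol x_t .$$
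The first three properties below are versions of those in (Cesa-Bianchi et al., 2009, Lemma 1).

**Lemma 1** *For every $U\ge1$ and every admissible target:*

1. *$\widehat\Delta_t=\Delta_t-B_t+Z_t$, where $\mathbb E\,e^{aZ_t}\le e^{a^2r_t/2}$ for all real $a$;*
2. *$r_t\le1/\lambda$ and $|B_t|\le U\sqrt{\lambda r_t}$;*
3. *in dimension $d$, $\sum_{t\in S}\ln(1+r_t)\le d\ln(1+|S|/d)$;*
4. *$\sum_{t\in S}B_t^2\le2\lambda U^2$;*
5. *adding at most $n$ steps to $S$ changes each $B_t$ by at most $Un/\lambda$.*

**Proof:** We have $Z_t=\sum_{s\in S,\,s<t}(\boldsymbol x_t^\top A_t^{-1}\boldsymbol x_s)(Y_s-\Delta_s)$. The squared coefficients sum to at most $r_t$, so Hoeffding's lemma gives Property 1. Property 2 follows from $A_t\succeq\lambda I$ and Cauchy–Schwarz. The sum in Property 3 equals $\ln\det(A_{T+1}/\lambda)$, which is bounded through the trace. For $t\in S$, the Sherman–Morrison formula gives
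$$\boldsymbol u^\top A_t^{-1}\boldsymbol u-\boldsymbol u^\top A_{t+1}^{-1}\boldsymbol u=\frac{B_t^2}{\lambda^2(1+r_t)}\ge\frac{B_t^2}{2\lambda^2}.$$
The left side sums to at most $U^2/\lambda$, proving Property 4. Finally, if $A_t'$ corresponds to the enlarged set, then $A_t^{-1}-A_t'^{-1}=A_t^{-1}(A_t'-A_t)A_t'^{-1}$ has norm at most $n/\lambda^2$. □

## 3. A hard sequence for label-blind samplers

Our first result separates the two kinds of samplers on a single sequence. The upper bound has the form of the BBQ regret bound at $\varepsilon=1/4$, and holds on the whole unit ball.

**Theorem 1** *For all sufficiently large $T$ and all integers $1\le N\le T/8$, there is a sequence of $T$ unit instances in dimension $4N+\mathcal O(\ln T)$, each with $\mathcal O(\ln T)$ nonzero coordinates, such that:*

1. *some sampler asks at most $\mathcal O(\ln^2T)$ queries and, for every $\|\boldsymbol u\|\le1$, satisfies*
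$$\widehat R_T\le\tfrac14T_{1/4}+\mathcal O(\ln^2T)$$
*with probability at least $1-1/T$;*
2. *for every label-blind sampler asking at most $N$ queries in expectation, there is a unit target with $T_{1/4}=0$ for which*
$$\mathbb P\left(\widehat R_T\ge\frac{T}{128N}\right)\ge\frac38 .$$

We first describe the sequence, making no attempt to optimize constants. Let
$$\alpha=\tfrac1{100},\qquad k=\lceil5\alpha^{-4}\ln T\rceil,\qquad M=4N,\qquad m=\left\lfloor\frac{T}{8N}\right\rfloor .$$
Take orthonormal vectors $\boldsymbol e,\boldsymbol f_1,\dots,\boldsymbol f_k$ (the frequent features) and $\boldsymbol g_1,\dots,\boldsymbol g_M$ (the rare ones). Choose codewords $\boldsymbol c_i=\sum_jc_{ij}\boldsymbol f_j$, for $i=1,\dots,M$, with $c_{ij}=\pm1/\sqrt k$ and
$$|\boldsymbol c_i^\top\boldsymbol c_{i'}|\le\alpha^2\qquad(i\ne i'). \tag{2}$$
Such codewords exist because, by Hoeffding's inequality, random signs violate (2) with probability at most $M^2e^{-k\alpha^4/2}<1$.

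The sequence has three parts. The *prefix* contains $k$ copies of each of the $2k$ vectors $(\boldsymbol e\pm\boldsymbol f_j)/\sqrt2$. The *main part* contains $m$ copies of each *document*
$$\boldsymbol z_i=\tfrac23\boldsymbol e+\tfrac23\boldsymbol c_i+\tfrac13\boldsymbol g_i,\qquad i=1,\dots,M.$$
For large $T$ each of these parts has length at most $T/2$. The *padding* fills the remaining steps with $(\boldsymbol e+\boldsymbol f_1)/\sqrt2$.

Let $D_i=\frac23\boldsymbol u^\top(\boldsymbol e+\boldsymbol c_i)$ be the contribution of the frequent features to the margin of $\boldsymbol z_i$. Algorithm 1 estimates $D_i$ and queries a document only when this estimate is small.

> **Algorithm 1** A margin-based sampler for the hard sequence
>
> 1. Query the whole prefix. Let $\overline Y_j^{\pm}$ be the average label of $(\boldsymbol e\pm\boldsymbol f_j)/\sqrt2$.
> 2. Compute $\widehat D_i=\frac{\sqrt2}{3}\big(\overline Y_1^++\overline Y_1^-+\sum_jc_{ij}(\overline Y_j^+-\overline Y_j^-)\big)$ and $\mathcal J=\{i:|\widehat D_i|\le\frac1{12}+\alpha\}$.
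> 3. On $\boldsymbol z_i$ with $i\notin\mathcal J$, predict $\mathrm{SGN}(\widehat D_i)$.
> 4. If $|\mathcal J|\le\alpha^{-2}$, query the first $\min\{k,m\}$ copies of each $\boldsymbol z_i$ with $i\in\mathcal J$, and predict later copies by majority vote.
> 5. On the padding, predict $\mathrm{SGN}(\overline Y_1^+)$.
>
> All other predictions are arbitrary.

**Proof:** [of Theorem 1] Algorithm 1 asks at most $2k^2+k/\alpha^2=\mathcal O(\ln^2T)$ queries. Each $\widehat D_i$ is an unbiased estimate of $D_i$. It is a linear combination of independent labels whose squared coefficients sum to $8/(9k)$. By Hoeffding's inequality, except with probability
$$2Me^{-k\alpha^2/2}+(M+1)e^{-k/32}\le1/T,$$
we have $|\widehat D_i-D_i|\le\alpha$ for all $i$, and every majority vote over $k$ labels of an instance of margin at least $1/4$ is correct. Assume this event.

The queried steps contribute $\mathcal O(\ln^2T)$ to $\widehat R_T$. A mistake on the padding has $|\Delta_t|<1/4$. It remains to show that the unqueried steps of the main part contribute at most one quarter of the number of steps of that part with $|\Delta_t|<1/4$.

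Suppose first that $|\mathcal J|\le\alpha^{-2}$. For $i\notin\mathcal J$,
$$\mathrm{SGN}(\widehat D_i)\,\boldsymbol u^\top\boldsymbol z_i\ge|\widehat D_i|-\alpha-\tfrac13>-\tfrac14 ,$$
so a mistake implies $|\boldsymbol u^\top\boldsymbol z_i|<1/4$. For $i\in\mathcal J$ the majority vote gives the same implication. The claim follows.

Now suppose that $|\mathcal J|>\alpha^{-2}$. Let $\boldsymbol h_i$ denote either $\frac23\boldsymbol c_i$ for all $i$, or $\frac23\boldsymbol c_i+\frac13\boldsymbol g_i$ for all $i$. By (2), every index set $\mathcal I$ with $|\mathcal I|>\alpha^{-2}$ satisfies
$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}|\boldsymbol u^\top\boldsymbol h_i|\le\max_{\text{signs}}\Big\|\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\pm\boldsymbol h_i\Big\|\le\sqrt{\frac5{9|\mathcal I|}+\frac{4\alpha^2}9}\le\alpha. \tag{3}$$
On $\mathcal J$ we have $|D_i|\le\frac1{12}+2\alpha$. Applying (3) to $\mathcal J$ with the first choice of $\boldsymbol h_i$ gives $\frac23|\boldsymbol u^\top\boldsymbol e|\le\frac1{12}+3\alpha$. Applying it to all documents with the second choice then gives
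$$\frac1M\sum_{i=1}^M|\boldsymbol u^\top\boldsymbol z_i|\le\tfrac1{12}+4\alpha<\tfrac18 .$$
Thus the main part contributes at most $mM/8$, whatever the predictions. By Markov's inequality, at least $mM/2$ of its steps have $|\Delta_t|<1/4$. This proves the first assertion.

For the second, consider the unit targets
$$\boldsymbol u_{i,\sigma}=\tfrac49(\boldsymbol e-\boldsymbol c_i)+\tfrac79\sigma\,\boldsymbol g_i,\qquad\sigma\in\{-1,+1\}.$$
The label mean is $7\sigma/27$ on $\boldsymbol z_i$, at least $\frac8{27}(1-\alpha^2)$ on the other documents, and at least $\frac4{9\sqrt2}(1-k^{-1/2})$ elsewhere. Hence $T_{1/4}=0$.

The query set of a label-blind sampler has the same law for all targets. Since there are $4N$ documents, there is an $i$ such that, with probability at least $3/4$, no copy of $\boldsymbol z_i$ is queried. All other labels have the same law under $\boldsymbol u_{i,+1}$ and $\boldsymbol u_{i,-1}$. Couple the two runs so that they share these labels and the internal randomness.

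When $\boldsymbol z_i$ is not queried the two runs predict identically, so one of them has the wrong sign on at least $m/2$ copies of $\boldsymbol z_i$. For one value of $\sigma$ this happens with probability at least $3/8$, and then $\widehat R_T\ge m/8\ge T/(128N)$. □

**Remark 1** *The lower bound is within a logarithmic factor of what random sampling guarantees on every sequence. Query each step with probability $N/T$, and predict $\mathrm{SGN}(\widehat\Delta_t)$ with $\lambda=128\ln T$. A mistake with $|\Delta_t|\ge1/4$ requires $|Z_t|\ge1/8$ or $|B_t|\ge1/8$. The former has probability at most $2/T$. Since $B_t$ is independent of the decision to query at step $t$, Property 4 gives $\mathbb E\sum_{t\le T}B_t^2\le2\lambda T/N$. Hence $R_T\le\frac14T_{1/4}+\mathcal O((T/N)\ln T)$.*

## 4. A general simulation guarantee

We now show that the gap in Theorem 1 is as large as possible, up to the constant in the exponent. Define
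$$L=\begin{cases}2+\frac52\sqrt n&\text{if }U=1,\\ (U^2+2)\,n^{2/3}&\text{if }U>1.\end{cases}$$
A sampler *$\delta$-simulates* another if, for every fixed sequence and every admissible target, the laws of their entire prediction sequences are within $\delta$ in total variation.

**Theorem 2** *Let $U\ge1$ and $0<\delta<1$. Any sampler $\mathcal A$ that never asks more than $n\ge1$ queries is $\delta$-simulated by:*

1. *a label-blind sampler asking at most $n\lceil U^3(4n/\delta)^5e^L\rceil$ queries, in any Hilbert space;*
2. *a label-blind sampler asking $\mathcal O\big(d\,U^2n^3\delta^{-2}\ln(2Un/\delta)\big)$ queries, in dimension $d$.*

Neither bound depends on $T$. The second uses the BBQ condition itself. With $N=\lfloor\sqrt T\rfloor$, Theorem 1 has $d=\Theta(N)$ and $n=\mathcal O(\ln^2d)$, so the exponent of $d$ in this bound cannot be lowered. The guarantee preserves the probability of any regret bound up to $\delta$. For expected regret it only gives an additive error $\delta T$.

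The labels used in rehearsals come from a *forecaster*. This is a rule that maps $\boldsymbol x'_1,y_1,\dots,\boldsymbol x'_{j-1},y_{j-1},\boldsymbol x'_j$ to a predicted mean $\mu_j\in(-1,1)$.

**Lemma 2** *Given $U$ and $n$, there is a forecaster such that, for all $n'\le n$, all unit instances, all labels and all admissible targets,*
$$\prod_{j=1}^{n'}(1+y_j\boldsymbol u^\top\boldsymbol x'_j)\le e^L\prod_{j=1}^{n'}(1+y_j\mu_j).$$

The proof uses a square-root potential, familiar from online linear optimization on the ball (Abernethy et al., 2008). It also uses a self-bounding step of a kind found in portfolio selection (Tsai et al., 2023).

**Proof:** Write $\boldsymbol a_j=y_j\boldsymbol x'_j$ and $b_j=y_j\mu_j$. Since $x\le e^{x-1}$, every admissible $\boldsymbol v$ satisfies
$$\prod_j\frac{1+\boldsymbol v^\top\boldsymbol a_j}{1+b_j}\le e^{G(\boldsymbol v)},\qquad G(\boldsymbol v)=\sum_{j=1}^{n'}\frac{\boldsymbol v^\top\boldsymbol a_j-b_j}{1+b_j}. \tag{4}$$

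*Case $U=1$.* Let $\eta=1/(2+2\sqrt n)$ and $\boldsymbol\theta_1=\boldsymbol0$, and set
$$\Phi_j=\sqrt{1+\|\boldsymbol\theta_j\|^2},\quad\mu_j=\frac{\boldsymbol\theta_j^\top\boldsymbol x'_j}{\Phi_j},\quad s_j=\frac\eta{1+b_j},\quad\boldsymbol\theta_{j+1}=\boldsymbol\theta_j+s_j\boldsymbol a_j .$$
We show by induction that $\Phi_j\le1+(j-1)\eta/2$. If this holds for some $j\le n$, then
$$4\eta\Phi_j\le4\eta+2(n-1)\eta^2=\frac{3+\sqrt n}{2+2\sqrt n}\le1 .$$
Moreover $1+b_j\ge1-\|\boldsymbol\theta_j\|/\Phi_j\ge1/(2\Phi_j^2)$. Therefore $s_j\le2\eta\Phi_j^2\le\Phi_j/2$, and $\Phi_j+s_jb_j\ge1/2$. Next,
$$\Phi_{j+1}^2=(\Phi_j+s_jb_j)^2+s_j^2(1-b_j^2)=(\Phi_j+s_jb_j)^2+\eta(\eta-2s_jb_j).$$
Using $\sqrt{p^2+q}\le p+q$ for $p\ge1/2$ and $q\ge0$, we obtain
$$\Phi_{j+1}\le\Phi_j+(1-2\eta)s_jb_j+\eta^2. \tag{5}$$
Since $s_jb_j\le\eta/2$, the right side is at most $\Phi_j+\eta/2$. This completes the induction.

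Let $W=\sum_js_jb_j$. Summing (5) gives $1\le\Phi_{n'+1}\le1+(1-2\eta)W+n\eta^2$, and in particular $-W\le n\eta^2/(1-2\eta)$. As $\boldsymbol u^\top\boldsymbol\theta_{n'+1}\le\Phi_{n'+1}$,
$$G(\boldsymbol u)=\frac{\boldsymbol u^\top\boldsymbol\theta_{n'+1}-W}\eta\le\frac1\eta+n\eta-2W\le\frac1\eta+\frac{n\eta}{1-2\eta}=2+\frac52\sqrt n .$$

*Case $U>1$.* Let $\gamma=n^{-1/3}/2$, $\eta=n^{-2/3}/2$ and $\boldsymbol v'_1=\boldsymbol0$. At step $j$, let $\boldsymbol v_j$ be the projection of $\boldsymbol v'_j$ onto the slab $|\boldsymbol v^\top\boldsymbol x'_j|\le1-\gamma$. Predict $\mu_j=\boldsymbol v_j^\top\boldsymbol x'_j$ and set $\boldsymbol v'_{j+1}=\boldsymbol v_j+\eta\boldsymbol a_j/(1+b_j)$.

Let $\boldsymbol v$ belong to all the slabs. Projections do not increase the distance to $\boldsymbol v$, and $1+b_j\ge\gamma$. Telescoping $\|\boldsymbol v'_j-\boldsymbol v\|^2$ therefore gives
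$$G(\boldsymbol v)\le\frac{\|\boldsymbol v\|^2}{2\eta}+\frac\eta{2\gamma}H,\qquad H=\sum_j\frac1{1+b_j}.$$
Taking $\boldsymbol v=\boldsymbol0$ yields $H-n'\le H/2$, so $H\le2n$. Taking $\boldsymbol v=(1-\gamma)\boldsymbol u$ then yields $G(\boldsymbol v)\le(U^2+1)n^{2/3}$. Finally,
$$1+\boldsymbol u^\top\boldsymbol a_j\le\frac{1+\boldsymbol v^\top\boldsymbol a_j}{1-\gamma}\le e^{2\gamma}(1+\boldsymbol v^\top\boldsymbol a_j).$$
Since $2\gamma n=n^{2/3}$, the result follows from (4). □

> **Algorithm 2** The label-blind simulator
>
> **Parameters:** sampler $\mathcal A$, integer $K$, regularization $\lambda$.
>
> **Initialization:** draw the random seed of $\mathcal A$. With this seed, start one *live* copy and $K$ *rehearsal* copies of $\mathcal A$. Give each rehearsal its own forecaster from Lemma 2.
>
> **For** each step $t=1,2,\dots$
>
> 1. Pass $\boldsymbol x_t$ to all copies, and output the prediction of the live copy.
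> 2. Query $Y_t$ if some rehearsal asks for it.
> 3. Answer each such rehearsal with a freshly drawn sign whose mean is given by its forecaster. Update that forecaster with this sign.
> 4. If the live copy asks for the label, give it $Y_t$ when $Y_t$ was queried. Otherwise give it a random sign with mean $\widehat\Delta_t$ from (1), clipped to $[-1,1]$.

The rehearsals never see a real label. Hence Algorithm 2 is label-blind, and it asks at most $Kn$ queries. It uses $\mathcal A$ as a black box and otherwise needs only inner products between instances.

**Proof:** [of Theorem 2] Fix the sequence and the target. By convexity of total variation we may also fix the seed. Then $\mathcal A$ is a binary decision tree of depth at most $n$, and the set $\mathcal T$ of steps it could ever query has fewer than $2^n$ elements. Let $Q\subseteq\mathcal T$ be the random set it queries when run on the real labels.

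*The cost of filling in labels.* Condition on the set $S$ queried by the simulator, which is independent of the labels. Suppose that $r_t\le\rho$ for all $t\notin S$. For $\zeta>0$, let
$$\mathcal D=\{t\notin S:|B_t|>\zeta\}.$$
We claim that the total variation distance is at most
$$\mathbb P(Q\cap\mathcal D\ne\emptyset)+\frac{n\zeta}2+n\sqrt{n\rho}. \tag{6}$$

Take independent $\omega_t$ uniform on $[-1,1]$, and let $Y_t=+1$ exactly when $\omega_t\le\Delta_t$. For $t\notin S$, let the substitute label $\widetilde Y_t$ be $+1$ exactly when $\omega_t\le\widehat\Delta_t$. This gives the simulator its correct law, because the estimates depend only on the $\omega_s$ with $s\in S$. The live copy and the real run coincide unless $\widetilde Y_t\ne Y_t$ for some $t\in Q\setminus S$.

Both $\widehat\Delta_t$ and the event $t\in Q$ are determined by $\omega_1,\dots,\omega_{t-1}$. Given these variables, $\widetilde Y_t\ne Y_t$ has probability at most $|\widehat\Delta_t-\Delta_t|/2$. So a disagreement on $Q\setminus(S\cup\mathcal D)$ has probability at most
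$$\frac12\,\mathbb E\sum_{t\in Q\setminus(S\cup\mathcal D)}(\zeta+|Z_t|)\le\frac n2\Big(\zeta+\mathbb E\max_{t\in\mathcal T\setminus S}|Z_t|\Big).$$
By Property 1 and the sub-Gaussian maximal inequality, the expected maximum is at most $\sqrt{2\rho\ln2^{n+1}}\le2\sqrt{n\rho}$. This proves (6).

*The first assertion.* Run Algorithm 2 with
$$\lambda=\frac{16Un^3}{\delta^2},\qquad K=\lceil U^3(4n/\delta)^5e^L\rceil,$$
and set $\zeta=\delta/(2n)$. By Property 2 we can take $\rho=1/\lambda$, so the last two terms of (6) sum to at most $\delta/2$. It remains to bound the average of the first term over $S$.

Let $S_1,\dots,S_K$ be the query sets of the rehearsals, whose union is $S$. Let $S_0$ be the query set of one further independent rehearsal. Consider a leaf of the decision tree, reached through instances $\boldsymbol x'_j$ and labels $y_j$. Its probability is $\prod_j(1+y_j\boldsymbol u^\top\boldsymbol x'_j)/2$ in the real run, and $\prod_j(1+y_j\mu_j)/2$ in a rehearsal. Lemma 2 thus implies
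$$\mathbb P(Q\cap\mathcal D\ne\emptyset\mid S)\le e^L\,\mathbb P(S_0\cap\mathcal D\ne\emptyset\mid S). \tag{7}$$

We bound the right side by a leave-one-out argument. Let $B_t^+$ be the bias associated with $S\cup S_0$. Call $i\in\{0,\dots,K\}$ *exposed* if $S_i$ contains a step $t$ that belongs to no other $S_j$ and has $|B_t^+|>\zeta/2$. Distinct exposed indices have distinct such steps. By Property 4, at most $8\lambda U^2/\zeta^2$ indices are exposed. Since $S_0,\dots,S_K$ are i.i.d., all indices are equally likely to be exposed.

By Property 5, $|B_t^+-B_t|\le Un/\lambda\le\zeta/2$. Hence index $0$ is exposed whenever $S_0$ meets $\mathcal D$. Averaging (7) over $S$ gives
$$\mathbb P(Q\cap\mathcal D\ne\emptyset)\le e^L\frac{8\lambda U^2}{\zeta^2K}=\frac{512\,U^3n^5e^L}{\delta^4K}\le\frac\delta2 .$$

*The second assertion.* Drop the rehearsals, take $\lambda=1$, and query whenever $r_t>\rho=\delta^2/(4U^2n^3)$. With $\zeta=U\sqrt\rho$, Property 2 makes $\mathcal D$ empty, and (6) is at most $3\delta/4$. Property 3 gives $|S|\rho/2\le d\ln(1+|S|/d)$. Hence $|S|=\mathcal O((d/\rho)\ln(1/\rho))$. □

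## 5. The role of the target norm

When $U>1$, many well-separated instances can all have nearly deterministic labels, and such labels are more informative. The address in Section 3 took order of $k^2$ queries to read. Order of $k^{3/2}$ now suffice.

**Theorem 3** *Fix $U>1$. There is $\varepsilon>0$ such that, for all sufficiently large $T$ and all integers $1\le N\le T/8$, there are a sequence of $T$ unit instances with two nonzero coordinates each, and a finite set $\mathcal U$ of admissible targets with $T_\varepsilon=0$, for which:*

1. *some sampler asks at most $\mathcal O(\ln^{3/2}T)$ queries and, for every target in $\mathcal U$, has $\widehat R_T=\mathcal O(\ln T)$ with probability at least $1-1/T$;*
2. *every label-blind sampler asking at most $N$ queries in expectation has, for some target in $\mathcal U$, $\widehat R_T\ge\varepsilon T/(32N)$ with probability at least $3/8$.*

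*The hidden constants depend only on $U$.*

**Proof:** Choose $\tau\in(0,1/2]$ with $(1-\tau^2)^{-1}+6\tau^2\le U^2$, and let $\varepsilon=\tau/\sqrt2$. Keep the notation of Section 3, and add one more orthonormal vector $\boldsymbol e'$. The prefix contains $\lceil3\sqrt k/\tau^2\rceil$ copies of each vector $\boldsymbol p_j=\sqrt{1-\tau^2}\,\boldsymbol e+\tau\boldsymbol f_j$. The main part contains $m$ copies of each document $\boldsymbol z_i=(\boldsymbol e'+\boldsymbol g_i)/\sqrt2$. The padding consists of copies of $\boldsymbol p_1$. The targets are
$$\boldsymbol u_{i,\sigma}=\frac{1-\tau^2/\sqrt k}{\sqrt{1-\tau^2}}\,\boldsymbol e+\tau\boldsymbol c_i+\tau\boldsymbol e'-(1-\sigma)\tau\boldsymbol g_i,\qquad\sigma\in\{-1,+1\}.$$
Their norms are at most $U$. The label mean is $\sigma\varepsilon$ on $\boldsymbol z_i$ and $\varepsilon$ on the other documents. On $\boldsymbol p_j$ it is $1$ if $c_{ij}>0$, and $1-2\tau^2/\sqrt k$ otherwise. So the targets are admissible and have $T_\varepsilon=0$.

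The sampler queries the prefix, and guesses that $c_{ij}<0$ exactly when some copy of $\boldsymbol p_j$ has label $-1$. The $k$ guesses are independent, and each is wrong with probability at most $e^{-3}<1/20$. By Hoeffding's inequality, fewer than $k/5$ are wrong, except with probability $e^{-0.045k}\le T^{-2}$. By (2), distinct codewords differ in more than $2k/5$ coordinates, so the nearest codeword identifies $i$.

The sampler then queries the first $\lceil8\tau^{-2}\ln T\rceil$ copies of the identified document, or all of them if there are fewer. It predicts later copies by majority vote, which fails with probability at most $T^{-2}$. Everywhere else it predicts $+1$. This proves the first assertion.

The targets $\boldsymbol u_{i,+1}$ and $\boldsymbol u_{i,-1}$ differ only on $\boldsymbol z_i$. The coupling in the proof of Theorem 1 therefore gives, for one of the targets, $\widehat R_T\ge\varepsilon m/2$ with probability at least $3/8$. □

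We can now combine the three theorems. A *task* consists of an instance sequence, a set of admissible targets and a number $R$. A sampler solves it with confidence $c$ if $\mathbb P(\widehat R_T\le R)\ge c$ for each of these targets. Let $\Gamma_U(n)$ be the least $N$ such that every task solvable with confidence $0.9$ using at most $n$ queries is solvable with confidence $0.8$ by a label-blind sampler using at most $N$ queries.

**Corollary 1** *As $n\to\infty$,*
$$\Gamma_1(n)=\exp\big(\Theta(n^{1/2})\big),\qquad\Gamma_U(n)=\exp\big(\Theta(n^{2/3})\big)\quad\text{for each fixed }U>1 .$$

**Proof:** The upper bounds follow from Theorem 2 with $\delta=0.1$. For $U=1$, apply Theorem 1 with $T=\lfloor e^{c\sqrt n}\rfloor$ and $N=\lfloor\sqrt T\rfloor$, where $c>0$ is small enough for Algorithm 1 to ask at most $n$ queries. Take all targets with $T_{1/4}=0$, and $R=T^{1/3}$. For large $n$, Algorithm 1 solves this task with confidence $0.9$. No label-blind sampler with $N$ queries has confidence above $5/8$. For $U>1$, use Theorem 3 in the same way with $T=\lfloor\exp(cn^{2/3})\rfloor$. □

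## 6. Conclusions and further research

We have determined, up to the constant in the exponent, how many queries label-blindness can cost under linear noise on fixed instance sequences. The results support the conjecture of Cesa-Bianchi et al. (2009), with one qualification. The model is invariant under rotations, so sparsity matters through the large dimension that accompanies it. In dimension $d$, the BBQ condition imitates any $n$-query sampler with $d\cdot\mathrm{poly}(n)$ queries. In high dimension, every label-blind rule can lose a superpolynomial factor. Our examples are asymptotic, and we do not claim that they explain the RCV1 measurements.

Several questions remain open. We do not know the constants in the exponents, or whether the same rates govern expected regret. It would also be useful to know the price for query rules that consult the labels only a few times. Finally, our simulation relies on the sequence being fixed, and we do not know what replaces it against an adaptive adversary.
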